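# Sparse Incentive Design for Markov Decision Processes: How Many Actions Does an Optimal Leader Pay For?

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentive design for Markov decision processes (MDPs), a leader posts side payments on state-action pairs to steer a follower. An entropy-regularized follower takes every action with positive probability, so there is no evident reason for an optimal design to leave most actions unpaid. In this work, we determine exactly how many actions it can pay for when side payments have an $\ell_1$ cost. First, if the follower's reward is known, every locally optimal design pays for at most two actions per state, whatever the temperature and the size of the MDP. The bound drops to one in all MDPs if and only if the discount factor is at most $0.9174\ldots$. Next, if the reward is one of $K$ candidates, the maximum is $K$ at states that cannot be revisited, and $2K-1$ or $2K$ elsewhere, with an explicit threshold between the two. Every bound is attained by globally optimal designs. In contrast, two candidate temperatures can force arbitrarily many payments at one state. Finally, in undiscounted deterministic episodic MDPs, all payments of a locally optimal design lie on $K$ trajectories.

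## 1 Introduction

Incentive design concerns a leader who cannot act in a system but can change the rewards of an agent who does. When this agent, the follower, plans in an MDP, the leader has one decision variable for each state-action pair. The leader must therefore decide where to pay as well as how much.

Ma et al. study this problem for an entropy-regularized follower and solve it by gradient ascent. Their running example charges the leader $c\|x\|_1$ for a side payment $x$. For efficiency, they allow payments only on a hand-picked set of pairs. They observe that the leader's payoff depends on this set and leave its selection open.

In this work, we ask a question that precedes the selection: *If the leader may pay for every state-action pair, how many does an optimal design use?* For a follower who optimizes exactly and breaks ties in the leader's favor, one action per state suffices, because payments on unused actions can be deleted. With $K$ such followers, $K$ actions suffice. This argument says nothing about a softmax follower, who uses every action. We show that optimal designs are nevertheless sparse, and that the exact count depends on how quickly the follower can return to a state.

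**Related work** Zhang & Parkes (2008) introduced budgeted policy teaching. The closest results we know are those of Ben-Porat et al. (2024), for an exactly optimizing follower. Their algorithms pay the advantage gap of each desired action and, in deterministic processes, search for a single path. For softmax followers, Yu & Ho (2022), Chen et al. (2022), Thoma et al. (2024) and Ma et al. develop gradient methods, and Thoma et al. also treat populations of followers. Wu et al. (2024) study designs that tolerate bounded rationality. To our knowledge, no bound on the support of an optimal side payment was known at positive temperature. Zhang (2026) bounds the support of a different object, the leader's mixed commitment against a quantal follower.

Several of our tools are standard. Counting constraints at a vertex gives limited randomization in constrained MDPs (Ross, 1989) and sparse contracts (Dütting et al., 2019). Exponentiating the soft Bellman equation follows Todorov (2006). Lemma 2 is a form of the line theorem for policies that differ at one state (Dadashi et al., 2019). These tools lead to the bound $2K$. The threshold requires an additional curvature inequality and a matching construction.

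**Our contributions**

1. We determine the maximum number of paid actions at a state, for every number of candidate rewards, discount factor and shortest cycle length. The upper bound holds at all local maxima and is attained at global maxima (Theorems 1 and 2).
2. We give a procedure that reduces any design to $2K$ paid actions per state without changing either player's value function. It also shows that nearly optimal designs are nearly sparse (Proposition 1).
3. We prove that no bound exists when the temperature is uncertain (Theorem 3).
4. For undiscounted deterministic episodic MDPs, we prove that $K$ trajectories contain all payments, and that this fails under any discounting (Theorem 4 and Proposition 2).

## 2 Preliminaries and Problem Formulation

**Notations** We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\sigma(t)=1/(1+e^{-t})$.

The environment has a finite state set $S$, finite action sets $A(s)$, a transition function $P$, an initial distribution $\mu$ and a discount factor $\gamma\in(0,1)$. Let $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. The transition graph has an arc $s\to s'$ if $P(s'|s,a)>0$ for some $a$. Let $n(s)$ be the length of the shortest cycle through $s$, with $n(s)=\infty$ if there is none. The *return factor* of $s$ is
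$$\kappa(s)=\gamma^{n(s)}\in[0,\gamma].$$

**Incentives as side payments** The follower (P2) has one of $K$ reward functions $\bar R_2^1,\dots,\bar R_2^K$, which we call types. Type $k$ has prior probability $p_k$. The leader (P1) posts a side payment $x(s,a)\ge 0$. At temperature $\tau>0$, the best response of type $k$ is
$$\pi^k(s,a)=\exp\frac{\bar R_2^k(s,a)+x(s,a)+\gamma PV_2^k(s,a)-V_2^k(s)}{\tau}.\tag{1}$$
Here $V_2^k=V_2^k(\cdot,x)$ is the unique function for which the right side sums to one at every state. This condition is the entropy-regularized Bellman equation. The set of *paid actions* at $s$ is $B_x(s)=\{a:x(s,a)>0\}$.

**The leader (P1)'s objective** Let $V_1^k(\cdot,x)$ be the discounted value of $\pi^k$ under P1's reward $R_1$. P1's advantage function is $\Delta^k(s,a)=R_1(s,a)+\gamma PV_1^k(s,a)-V_1^k(s)$.

**Problem 1** (Incentive design). *Given $c>0$,*
$$\underset{x\ge0}{\text{maximize}}\quad J(x)=\sum_{k=1}^Kp_kV_1^k(\mu,x)-c\|x\|_1 .$$

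The case $K=1$ is the problem of Ma et al. with $h(x)=c\|x\|_1$. A maximizer exists because $J$ is continuous and its first term is bounded.

**Remark 1.** *Our upper bounds only modify payments that are already positive. They therefore remain valid when payments are restricted to any subset of state-action pairs.*

## 3 Sparsity of Optimal Incentives

We begin with a family of changes to $x$ that preserve P2's value.

**Lemma 1.** *Let $z>0$ satisfy $\sum_a\pi^k(s,a)z(s,a)=1$ for all $s,k$, and let $x'=x+\tau\log z$. Then $V_2^k(\cdot,x')=V_2^k(\cdot,x)$, and the best response to $x'$ is $\pi^k(s,a)z(s,a)$. If also $\sum_a\pi^k(s,a)z(s,a)\Delta^k(s,a)=0$ for all $s,k$, then $V_1^k(\cdot,x')=V_1^k(\cdot,x)$.*

*Proof.* Replacing $x$ by $x'$ in equation 1, with $V_2^k$ fixed, multiplies the right side by $z$. The result sums to one at each state, so uniqueness gives the first claim. The additional condition says that $V_1^k(\cdot,x)$ solves the policy evaluation equation of the new policy. ∎

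Both conditions are linear in $z$, whereas the cost is strictly concave in $z$. This is the source of sparsity.

### 3.1 Removing payments without changing values

---
**Algorithm 1** Value-preserving sparsification

1. Given $x$ and its best responses $\pi^1,\dots,\pi^K$, compute $\Delta^1,\dots,\Delta^K$.
2. For each $s$ with $B=B_x(s)\neq\emptyset$, find an optimal vertex of the linear program
$$\min\sum_{a\in B}z_a\quad\text{s.t.}\quad z_a\ge e^{-x(s,a)/\tau}\ \ \forall a\in B,$$
$$\sum_{a\in B}\pi^k(s,a)(z_a-1)=\sum_{a\in B}\pi^k(s,a)\Delta^k(s,a)(z_a-1)=0\ \ \forall k.$$
3. Return $x'(s,a)=x(s,a)+\tau\log z_a$ for $a\in B_x(s)$, and $x'(s,a)=0$ otherwise.

---

Let $x_{[j]}(s)$ be the $j$-th largest payment at $s$, and let $\psi(t)=e^{-t}-1+t$.

**Proposition 1.** *The output $x'\ge0$ pays for at most $2K$ actions per state. It has the same value functions $V_1^k,V_2^k$ as $x$, and*
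$$J(x')-J(x)\ \ge\ c\tau\sum_s\sum_{j>2K}\psi\big(x_{[j]}(s)/\tau\big).\tag{2}$$
*If $|B_x(s)|>2K$ for some $s$, then $x$ is not a local maximizer.*

*Proof.* Each feasible set contains $\mathbf 1$, and it is bounded because $\pi^1>0$. There are $2K$ equality constraints, so at least $|B|-2K$ lower bounds are tight at a vertex. The corresponding payments become zero. The values are preserved by Lemma 1.

Optimality gives $\sum_a(z_a-1)\le0$. Thus the total payment at $s$ falls by
$$-\tau\sum_a\log z_a\ \ge\ \tau\sum_a(z_a-1-\log z_a).$$
Every summand on the right is nonnegative, and it equals $\psi(x(s,a)/\tau)$ when the bound on $z_a$ is tight. Since $\psi$ increases on $[0,\infty)$, equation 2 follows.

If $|B|>2K$, then $z\ne\mathbf 1$. The same inequality shows that $\mathbf 1+t(z-\mathbf 1)$ gives a strict saving for every $t\in(0,1]$. ∎

In particular, if $x$ is within $\epsilon$ of optimal, the right side of equation 2 is at most $\epsilon$. This bound does not depend on the MDP. Since each type's value is preserved separately, the algorithm also applies to budget constraints and worst-case objectives.

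**Complexity analysis** Algorithm 1 uses $K$ policy evaluations and at most $|S|$ linear programs, each with $2K$ equality constraints. It needs P2's exact policies but not P2's rewards.

### 3.2 Counting the paid actions: The case with $K$ candidate rewards

To improve on $2K$, we let P1's value vary.

**Lemma 2.** *Fix $x$ and $s$, and write $\pi^k_a=\pi^k(s,a)$. There are numbers $\rho_a^k\in[0,\kappa(s)]$ with the following property. Let $u\in\mathbf R^{A(s)}$ satisfy $\sum_a\pi_a^ku_a=0$ for all $k$, and obtain $x^t$ by adding $\tau\log(1+tu_a)$ to each $x(s,a)$. Then there are constants $\alpha_k$ such that, for small $|t|$,*
$$V_1^k(\mu,x^t)=V_1^k(\mu,x)+\frac{\alpha_kt}{1-\ell_k(u)t},\qquad \ell_k(u)=\frac{\sum_a\pi_a^k\rho_a^ku_a}{\sum_a\pi_a^k(1-\rho_a^k)}.\tag{3}$$

*Proof.* By Lemma 1, the policy changes only at $s$, where it becomes $\pi_a^k(1+tu_a)$. Start from $(s,a)$, and let $T\ge n(s)$ be the first return time to $s$. Put $\rho_a^k=\mathbb E\gamma^T$, and let $r_a^k$ be P1's expected discounted reward before time $T$. Neither depends on $t$. Hence
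$$V_1^k(s,x^t)=\frac{\sum_a\pi_a^k(1+tu_a)r_a^k}{\big(\sum_a\pi_a^k(1-\rho_a^k)\big)\big(1-\ell_k(u)t\big)}.\tag{4}$$
Splitting trajectories at their first visit to $s$ shows that $V_1^k(\mu,x^t)$ is a fixed affine function of this quantity. This gives equation 3. ∎

Returns to $s$ can make P1's value concave in $t$, which works against sparsity. The next lemma limits this effect. Define
$$\Lambda(\kappa)=\frac{\big(1+(1-\kappa)^{2/3}\big)^3}{\kappa^2}.$$

**Lemma 3.** *Let $\kappa\in(0,1)$, let $w$ be a positive probability vector, and let $\rho_a\in[0,\kappa]$. If $\sum_aw_av_a=1$ and $\sum_aw_a(1-\rho_a)v_a\le0$, then $\|v\|^2\ge\Lambda(\kappa)$.*

*Proof.* Let $I_\pm=\sum_aw_a\max(\pm v_a,0)$. The hypotheses give $I_+-I_-=1$ and $(1-\kappa)I_+\le I_-$. Therefore $I_+\ge1/\kappa$ and $I_-\ge(1-\kappa)/\kappa$.

Let $\theta\in(0,1)$ be the $w$-mass of the positive coordinates of $v$. Some coordinate is at least $I_+/\theta$, and another is at most $-I_-/(1-\theta)$. Thus
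$$\|v\|^2\ \ge\ \frac1{\kappa^2}\left(\frac1{\theta^2}+\frac{(1-\kappa)^2}{(1-\theta)^2}\right)\ \ge\ \Lambda(\kappa).$$
The last step is Hölder's inequality, with equality at $\theta^\star=1/(1+(1-\kappa)^{2/3})$. ∎

The function $\Lambda$ decreases strictly from $\infty$ to $1$ on $(0,1]$. Let $\gamma_K$ be the solution of $\Lambda(\gamma_K)=2K$, that is,
$$1+(1-\gamma_K)^{2/3}=(2K)^{1/3}\gamma_K^{2/3}.$$
Then $\gamma_1=0.9174\ldots$, $\gamma_2=0.788\ldots$, and $\gamma_K\sim2/\sqrt K$ as $K\to\infty$. Define
$$m_K(\kappa)=\begin{cases}K&\text{if }\kappa=0,\\ 2K-1&\text{if }0<\kappa\le\gamma_K,\\ 2K&\text{if }\kappa>\gamma_K.\end{cases}$$

**Theorem 1.** *Every local maximizer $x$ of Problem 1 satisfies $|B_x(s)|\le m_K(\kappa(s))$ at every state $s$.*

*Proof.* See Appendix A.1. ∎

**Theorem 2.** *Let $K\ge1$, $\gamma\in(0,1)$, $\tau,c>0$ and $n\in\{1,2,\dots,\infty\}$ be arbitrary. There is an instance of Problem 1, and a state $s$ with $n(s)=n$, such that every global maximizer pays for exactly $m_K(\gamma^n)$ actions at $s$.*

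*Proof.* See Appendix A.2. ∎

**Corollary 1.** *Suppose P2's reward is known. Every locally optimal design pays for at most two actions per state. One action per state suffices for optimality in all MDPs with discount factor $\gamma$ if and only if $\gamma\le\gamma_1=0.9174\ldots$.*

The experiments of Ma et al. use $\gamma=0.95$. Since $0.95^2<\gamma_1<0.95$, a second paid action can be necessary at this discount factor, but only at a state with a self-loop.

### 3.3 Counting the paid actions: The case with unknown temperature

Ma et al. also ask about uncertainty in $\tau$. For sparsity, this differs sharply from uncertainty in the reward. Lemma 1 uses the same multiplier $z$ for all types, which requires a common temperature.

**Theorem 3.** *Let $0<\tau_1<\tau_2$, $\gamma\in(0,1)$, $c>0$ and $m\ge1$. Suppose P2's reward is known and the temperature is $\tau_1$ or $\tau_2$ with equal probability. There is an MDP, and a state $s$ on no cycle, such that every optimal design pays for at least $m$ actions at $s$.*

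*Proof.* See Appendix A.3. ∎

## 4 Incentives along trajectories

With deterministic dynamics, payments at different states also constrain each other. Call an MDP *deterministic episodic* if it has one initial state, deterministic transitions and an acyclic transition graph. Trajectories end at terminal states, which have no actions and value zero. In this setting Problem 1 is also defined for $\gamma=1$.

**Theorem 4.** *In a deterministic episodic MDP with $\gamma=1$, the paid pairs of every local maximizer are contained in the union of $K$ trajectories. If trajectories have at most $H$ steps, at most $KH$ pairs are paid, whatever the number of states.*

*Proof.* Multiply equation 1 along a trajectory. The value terms telescope, so its probability is proportional to $\exp(\sum_e(\bar R_2^k(e)+x(e))/\tau)$, where $e$ ranges over its state-action pairs (Ziebart et al., 2008).

At a local maximizer, a pair on no trajectory is unpaid. Order the other pairs by $e\prec e'$ if some trajectory uses $e$ before $e'$. This is a partial order, and each chain lies on one trajectory.

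Suppose a set $E$ of $K+1$ paid pairs is an antichain. Let $d_e^k$ be the probability that type $k$ uses $e$. Choose a nonzero $u\in\mathbf R^E$ with $\sum_ed_e^ku_e=0$ for all $k$, and add $\tau\log(1+tu_e)$ to $x(e)$. This is feasible for small $|t|$.

Each trajectory meets $E$ at most once, so its weight is affine in $t$. By the choice of $u$, no normalizing constant changes. P1's value is therefore affine in $t$, while the cost is strictly concave. Thus $J$ is strictly convex in $t$, contradicting local optimality.

Dilworth's theorem (1950) states that a finite partially ordered set with no antichain of size $K+1$ is a union of $K$ chains. Applying it to the paid pairs completes the proof. ∎

**Proposition 2.** *(a) The number $K$ in Theorem 4 cannot be lowered. (b) For every $\gamma<1$ and $m\geq 1$, there is a deterministic episodic MDP with $K=1$ and $H=2$ in which the paid pairs of every optimal design need at least $m$ trajectories.*

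*Proof.* See Appendix A.4. ∎

## 5 Examples

Both examples are analytical and have $K=1$.

### 5.1 An MDP example

Take $\gamma=0.95$ and $\tau=c=1$. A state $s$ has two actions: "stay" is a self-loop, and "leave" leads to a sink. P2's rewards are $\log\frac56-\delta$ and $\log\frac16-\delta$, and P1 receives $500/57$ when P2 leaves. We precede $s$ by the two entry states of Appendix A.2, which give P1 a stake of size $L$ in keeping $V_2(s)=0$. Payments are restricted to $s$; Lemma 5 removes this restriction.

Among designs with $V_2(s)=0$, a leaving probability $b$ requires
$$x(s,\text{leave})=\delta+\log(6b),\qquad x(s,\text{stay})=\delta+\log\tfrac{6(1-b)}5 .$$
Up to a constant, P1's payoff is
$$f(b)=\frac{250}{3}\,\frac{b}{1+19b}-\log b-\log(1-b).$$
We have $f'(1/6)=0$ and $f''(1/6)=-6.336$. By Steps 3 and 4 of Appendix A.2, every optimal design pays for both actions when $\delta$ is small and $L$ is large.

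P1 thus pays P2 both to stay and to leave. Paying for the loop is the cheaper way to make $s$ attractive, while paying for the exit keeps P2 from staying too long.

### 5.2 Gridworld example

Consider a goal cell whose four compass actions have identical rewards and all lead to a sink. Paying $p>0$ for each costs $4cp$. By Lemma 1, both players obtain the same values if one action is paid
$$\tau\log(4e^{p/\tau}-3)<p+\tau\log4$$
and the others nothing. For $p\gg\tau$, this cuts the cost by a factor of almost four.

Exact projected gradient ascent preserves the symmetry among these actions. Started from $x=0$, it can only converge to a design that pays for all four or none. By Theorem 1, a limit that pays for all four is not a local maximizer. Algorithm 1 strictly improves it.

## 6 Conclusion

We determined how many actions an optimal leader can pay for at a state when the follower is entropy-regularized. With $K$ candidate rewards the answer is $K$, $2K-1$ or $2K$, according to the state's return factor. With two candidate temperatures it is unbounded. In undiscounted deterministic episodic problems, all payments lie on $K$ trajectories.

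These results bound the size and shape of the optimal support, but they do not give an efficient method for finding it. They also concern a cost on posted payments. A leader who is charged for expected realized payments faces a different problem.

## A Derivations and Proofs

### A.1 Proof of Theorem 1

Let $x$ be a local maximizer, fix $s$, and write $\kappa=\kappa(s)$. Proposition 1 gives the bound $2K$. Two cases remain to be excluded.

- Suppose $\kappa=0$ and $B$ is a set of $K+1$ paid actions. Choose $u\ne0$, supported on $B$, with $\sum_a\pi_a^ku_a=0$ for all $k$. Every $\ell_k(u)$ is zero.
- Suppose $0<\kappa\le\gamma_K$ and $B$ is a set of $2K$ paid actions. Choose $u\neq0$, supported on $B$, with $\sum_a\pi_a^ku_a=0$ for all $k$ and $\ell_1(u)=\dots=\ell_K(u)$. This is possible because these are $2K-1$ homogeneous linear equations.

In both cases the $\ell_k(u)$ have a common value $\ell$, and $x^t$ is feasible for small $|t|$. By Lemma 2, for some $\alpha$,
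$$J(x^t)=J(x)+\frac{\alpha t}{1-\ell t}-c\tau\sum_{a\in B}\log(1+tu_a).$$
If $\ell=0$, this is strictly convex in $t$, a contradiction.

Otherwise we are in the second case, and we rescale $u$ so that $\ell=1$. Put $v_a=u_a+1$ for $a\in B$, and change variables to $\xi=t/(1-t)$. Then $1+tu_a=(1+\xi v_a)/(1+\xi)$, so
$$J(x^t)=J(x)+\alpha\xi-c\tau C(\xi),\qquad C(\xi)=\sum_{a\in B}\log(1+\xi v_a)-2K\log(1+\xi).$$

We claim that $C$ is concave near zero. Write $\pi=\pi^1$ and $\rho=\rho^1$, and let $w_a=\pi_a/\sum_{b\in B}\pi_b$ for $a\in B$. Then $\sum_{a\in B}w_av_a=1$. Since $\ell_1(u)=1$,
$$\sum_{a\in B}\pi_a(1-\rho_a)v_a=-\sum_{a\in A(s)}\pi_a(1-\rho_a)+\sum_{a\in B}\pi_a(1-\rho_a)\le0.$$
For small $|\xi|$, define
$$w_a^\xi=w_a\frac{1+\xi v_a}{1+\xi},\qquad v_a^\xi=v_a\frac{1+\xi}{1+\xi v_a}.$$
The vector $w^\xi$ is a positive probability vector, and $w_a^\xi v_a^\xi=w_av_a$. Thus $(w^\xi,v^\xi)$ satisfies the hypotheses of Lemma 3, and
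$$C''(\xi)=\frac{2K-\|v^\xi\|^2}{(1+\xi)^2}\le\frac{2K-\Lambda(\kappa)}{(1+\xi)^2}\le0 .$$

Hence $J$ is convex in $\xi$ near zero. It has a local maximum there, so it is locally constant, and $C$ is locally linear. The rational function $e^{C(\xi)}$ then agrees with an exponential on an interval, so it is constant. This gives $\prod_{a\in B}(1+\xi v_a)=(1+\xi)^{2K}$. Thus every $v_a=1$ and $u=0$, a contradiction. ∎

### A.2 Proof of Theorem 2

Let $\kappa=\gamma^n$ and $m=m_K(\kappa)$. Let $\Theta=(I+\mathbf 1\mathbf 1^\top)/(K+1)$, an invertible $K\times K$ stochastic matrix with positive entries. We first choose the target policies and return weights at $s$.

**Lemma 4.** *There are positive probability vectors $\pi^1,\dots,\pi^K\in\mathbf R^m$ and a vector $\lambda\in[0,1)^m$, nonzero exactly when $\kappa>0$, with the following property. Let $\rho=\kappa\lambda$ and $U=\{u:\sum_a\pi_a^ku_a=0\ \forall k\}$, and define $\ell_k$ by equation 3 with $\rho^k=\rho$. If $u\in U\setminus\{0\}$ and $\ell_1(u)=\dots=\ell_K(u)=\ell$, then*
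$$\|u+\ell\mathbf 1\|^2<m\ell^2.$$

*Proof.* If $\kappa=0$, take $\lambda=0$ and let $\pi^k$ be the rows of $\Theta$. Then $U=\{0\}$, and the property holds vacuously.

Suppose $\kappa>\gamma_K$. Name the actions $a_1,\dots,a_K,b_1,\dots,b_K$. Set $\rho(a_j)=\beta\in(0,\kappa)$ and $\rho(b_j)=0$. For every type $k$, let
$$\pi^k(a_1)=\theta,\quad\pi^k(b_1)=\theta',\quad\pi^k(a_j)=\epsilon(2+1_{j=k}),\quad\pi^k(b_j)=\epsilon(2-1_{j=k})\quad(j\ge2),$$
where $\theta,\theta',\epsilon>0$ and $\theta+\theta'=1-4\epsilon(K-1)$.

Let $u$ be as in the statement, and put $v=u+\ell\mathbf 1$. For every $k$, we have $\sum_a\pi_a^kv_a=\ell$ and $\sum_a\pi_a^k(1-\rho_a)v_a=0$. Equivalently,
$$\sum_j\pi^k(a_j)v(a_j)=\frac\ell\beta,\qquad\sum_j\pi^k(b_j)v(b_j)=-\frac{\ell(1-\beta)}\beta.\tag{5}$$
Subtracting the equations of type 1 from those of type $k\ge2$ gives $v(a_k)=v(b_k)=0$. Therefore
$$\|v\|^2=\frac{\ell^2}{\beta^2}\left(\frac1{\theta^2}+\frac{(1-\beta)^2}{\theta'^2}\right),$$
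and $u\neq0$ forces $\ell\ne0$. As $\beta\to\kappa$, $\epsilon\to0$ and $\theta\to\theta^\star$, the coefficient of $\ell^2$ tends to $\Lambda(\kappa)<2K$. Parameters close enough to these limits have the required property.

Finally, suppose $0<\kappa\le\gamma_K$. Use the same construction with the action $b_1$ deleted and $\theta'=0$. Again $v(a_k)=v(b_k)=0$ for $k\ge2$. The second part of equation 5 now gives $\ell=0$, and the first gives $v(a_1)=0$. So $u=0$, and the property holds vacuously. ∎

The next lemma lets us ignore payments at auxiliary states.

**Lemma 5.** *Fix an instance and a state $s$, allowing the types to have different temperatures. There is another instance, with the same $n(s)$, in which every optimal design vanishes outside $s$. The two objectives agree on designs that vanish outside $s$.*

*Proof.* Replace each state other than $s$ by $N$ copies. Divide every initial or transition probability into that state equally among its copies. This preserves $n(s)$ and the objective on designs supported at $s$.

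Fix any design, a type with temperature $\tau$, a copy $s'$ and an action $a'$. Let $d(e)=\sum_t\gamma^t\Pr((S_t,A_t)=e)$, and let $Q^\star$ be P2's optimal state-action value function. The softmax policy gradient formula (Agarwal et al., 2021) and the chain rule give
$$\frac{\partial V_1(\mu,x)}{\partial x(s',a')}=\frac1\tau\sum_ed(e)\Delta(e)\frac{\partial Q^\star(e)}{\partial x(s',a')}.$$
By Proposition 2 of Ma et al., the last derivative is the expected discounted number of visits to $(s',a')$ starting from $e$. We have $|\Delta|\le2\|R_1\|_\infty/(1-\gamma)$, and $\Pr(S_t=s')\le1/N$ for every $t$. Hence
$$\left|\frac{\partial V_1(\mu,x)}{\partial x(s',a')}\right|\le\frac{2\|R_1\|_\infty}{\tau(1-\gamma)}\sum_{t\ge0}\frac{(t+1)\gamma^t}N=\frac{2\|R_1\|_\infty}{\tau(1-\gamma)^3N}.$$
For large $N$ this is less than $c$ for every type. Then $J$ is strictly decreasing in every payment outside $s$. ∎

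We now prove Theorem 2, with the uniform prior. By Lemma 5, it suffices to consider designs $x\in\mathbf R_+^m$ supported at $s$.

**Step 1: A function with a strict local maximum.** Take the objects of Lemma 4. Write $\Sigma(u)=\sum_au_a$ and $\bar\ell=\frac1K\sum_k\ell_k$. For $\eta>0$, define on $U$ the linear functionals $f_k=\Sigma/K-\eta(\ell_k-\bar\ell)$. Near $0\in U$, define
$$\Phi(u)=\sum_k\frac{f_k(u)}{1-\ell_k(u)}-\sum_a\log(1+u_a).$$
Since $\sum_kf_k=\Sigma$, the linear term of $\Phi$ vanishes. Its quadratic term is
$$\tfrac12\big(\|u+\bar\ell(u)\mathbf 1\|^2-m\bar\ell(u)^2\big)-\eta\sum_k\big(\ell_k(u)-\bar\ell(u)\big)^2 .$$
By Lemma 4, the first part is negative at every unit vector of $U$ where the last sum vanishes. By compactness of the unit sphere, the whole form is negative definite on $U$ for large $\eta$. Fix such an $\eta$, so that $0$ is a strict local maximizer of $\Phi$ on $U$.

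Since $\mathbf 1\notin U$, we can extend each $f_k$ to $\mathbf R^m$ as $f_k(u)=\sum_af_{k,a}u_a$ with $\sum_af_{k,a}=0$. Set
$$r_a^k=\frac{2Kc\tau}{\gamma}\cdot\frac{f_{k,a}}{\pi_a^k}\sum_b\pi_b^k(1-\rho_b).$$

**Step 2: The MDP.** The construction has parameters $\delta,L>0$. Rewards not specified are zero.

- The *sink* has one action, a self-loop.
- The state $s$ has $m$ actions, with $\bar R_2^k(s,a)=\tau\log\pi_a^k-\delta$. With probability $\lambda_a$, action $a$ returns to $s$ through a chain of $n-1$ single-action states. Otherwise it leads to an *exit state* $e_a$. If $n=\infty$, there is no chain.
- Each exit state has $K$ actions, all leading to the sink, with $\bar R_2^k(e_a,j)=\tau\log\Theta_{kj}$. Type $k$ thus has value zero there and chooses $j$ with probability $\Theta_{kj}$. Since $\Theta$ is invertible, we can choose $R_1(e_a,\cdot)$ so that $\gamma(1-\lambda_a)\sum_j\Theta_{kj}R_1(e_a,j)=r_a^k$ for every $k$.
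- The *entry states* $s_+$ and $s_-$ each have initial probability $1/2$. At $s_\pm$, action "out" leads to the sink. Action "in" leads to $s$, with reward $\pm\tau$ for P2 and $\pm L$ for P1.

Then $n(s)=n$. Put $t_k(x)=\gamma V_2^k(s,x)/\tau$. Type $k$ enters from $s_\pm$ with probability $\sigma(t_k\pm1)$. Hence $J=LG+F$, where
$$G(x)=\frac1{2K}\sum_k\big[\sigma(t_k+1)-\sigma(t_k-1)\big]=\frac1{2K}\sum_k\frac{\sinh1}{\cosh1+\cosh t_k},$$
$$F(x)=\frac\gamma{2K}\sum_k\big[\sigma(t_k+1)+\sigma(t_k-1)\big]V_1^k(s,x)-c\|x\|_1 .$$
Both functions are continuous and independent of $L$. The function $G$ attains its maximum exactly on $X_0=\{x\ge0:V_2^k(s,x)=0\ \forall k\}$, which contains $\delta\mathbf 1$ by the next step.

**Step 3: Maximizing $F$ on $X_0$.** Write $x_a=\delta+\tau\log(1+u_a)$. P2's Bellman equation at $s$ reads
$$\sum_a\pi_a^k(1+u_a)\,e^{-(1-\rho_a)V_2^k(s,x)/\tau}=1.$$
The left side strictly decreases in $V_2^k(s,x)$. So $x\in X_0$ if and only if $u\in U$ and $u_a\ge e^{-\delta/\tau}-1$ for all $a$. Together with $\sum_a\pi_a^1u_a=0$, these inequalities give
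$$\|u\|_\infty\le(1-e^{-\delta/\tau})/\min_a\pi_a^1 .$$

By equation 4, on $X_0$ we have
$$V_1^k(s,x)=\frac{2Kc\tau}{\gamma}\cdot\frac{f_k(u)}{1-\ell_k(u)}.$$
Since $\sigma(1)+\sigma(-1)=1$, it follows that $F(x)=c\tau\Phi(u)-cm\delta$ on $X_0$. The function $\Phi$ does not depend on $\delta$, and the feasible $u$ shrink to zero with $\delta$. We can therefore fix $\delta>0$ so that $x^0=\delta\mathbf 1$ is the unique maximizer of $F$ on $X_0$.

**Step 4: Global optimality.** Let $x_L$ be any maximizer of $LG+F$. Since $x^0$ maximizes $G$,
$$F(x_L)-F(x^0)\ \ge\ L\big(G(x^0)-G(x_L)\big)\ \ge\ 0.$$
Because $F+c\|\cdot\|_1$ is bounded, the points $x_L$ are bounded, and $G(x_L)\to G(x^0)$ as $L\to\infty$. Every limit point thus lies in $X_0$ and has $F$-value at least $F(x^0)$, so it equals $x^0$. For large $L$, every maximizer therefore has all $m$ coordinates positive. Fix such an $L$ and apply Lemma 5. ∎

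When $m\ge2$, the construction can use one common action set, as in Ma et al. Before applying Lemma 5, pad each auxiliary state to $m$ actions by splitting one action into $j$ identical copies and lowering P2's reward for them by $\tau\log j$.

### A.3 Proof of Theorem 3

The initial state $s$ has actions $0,1,\dots,m$. P2's reward is $0$ for action $0$ and $-D$ for the others. Action $a$ leads to an exit state $e_a$, which has two actions with P2's rewards $0$ and $1$. Both lead to a single-action sink.

The two temperatures give different choice probabilities at $e_a$. P1's rewards there can thus be chosen to realize any prescribed pair $(r_a^1,r_a^2)$ of discounted values for action $a$. With $\epsilon_k=e^{-(D-1)/\tau_k}$ and $L>0$, take
$$r_0^1=r_0^2=0,\qquad r_a^1=-2L\tau_1/\epsilon_1,\qquad r_a^2=2L\tau_2/\epsilon_2\quad(a\ge1).$$

By Lemma 5, it suffices to consider designs supported at $s$. At each temperature, all exit states have the same value to P2. Writing $Y_k=\sum_{a\ge1}e^{(x_a-x_0-1)/\tau_k}$, we obtain
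$$J(x)=L\left[\frac{\tau_2Y_2}{1+\epsilon_2Y_2}-\frac{\tau_1Y_1}{1+\epsilon_1Y_1}\right]-c\|x\|_1.$$

We first bound the maximizers. Let $t=\min\{D-1,\max_{a\geq1}(x_a-x_0-1)\}$. The ratio $Y/(1+\epsilon Y)$ lies between $\frac12\min(Y,1/\epsilon)$ and $\min(Y,1/\epsilon)$. So the bracket is at most
$$m\tau_2e^{t/\tau_2}-\tfrac12\tau_1e^{t/\tau_1},$$
which is bounded above in $t$ because $\tau_1<\tau_2$. Also $J(0)\ge-Lm\tau_1$. The maximizers are therefore bounded uniformly in $D$.

As $D\to\infty$, $J$ converges uniformly on bounded sets to
$$J_\infty(x)=L\sum_{a\ge1}\phi(x_a-x_0)-c\|x\|_1,\qquad\phi(y)=\tau_2e^{(y-1)/\tau_2}-\tau_1e^{(y-1)/\tau_1}.$$
The function $\phi$ strictly increases for $y<1$ and strictly decreases for $y>1$. Choose $L$ with $L(\phi(1)-\phi(0))>cm$. If $x_a=0$ for some $a\ge1$, then
$$J_\infty(x)\le L(m-1)\phi(1)+L\phi(0)<Lm\phi(1)-cm=J_\infty(0,1,\dots,1).$$
Such a point cannot be a limit of maximizers. Hence, for large $D$, every maximizer pays for all of the actions $1,\dots,m$. ∎

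### A.4 Proof of Proposition 2

(a) Take one nonterminal state, with terminating actions $0,\dots,K$, and the uniform prior. P1 receives $0$ for action $0$ and $L>4Kc\tau$ for the others. Type $k$ receives $0$ for actions $0$ and $k$, and $-D$ otherwise.

All maximizers satisfy $\|x\|_1\le L/c$. As $D\to\infty$, $J$ converges uniformly on bounded sets to
$$\frac LK\sum_k\sigma\big((x_k-x_0)/\tau\big)-c\|x\|_1.$$
Every maximizer of this limit has $x_0=0$. It also has $x_k>0$ for every $k\geq1$, since the partial derivative at $x_k=0$ is $L/(4K\tau)-c>0$. Limit points of maximizers maximize the limit. So for large $D$, every optimal design pays for the actions $1,\dots,K$, which lie on distinct trajectories.

(b) The initial state $s_0$ has $N$ terminating actions, and $m$ further actions leading to states $s_1,\dots,s_m$. Each $s_i$ has two terminating actions, "good" and "bad". All rewards are zero, except that P1 receives $-NL/\gamma$ for "bad".

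Let $y_i$, $y_i'$ and $z_i$ be the values of $e^{x/\tau}$ at $(s_i,\text{good})$, at $(s_i,\text{bad})$ and at the action leading to $s_i$. Then
$$V_1(s_0,x)=-\frac{NL\sum_iz_i\,y_i'\,(y_i+y_i')^{\gamma-1}}{\sum_{a\text{ terminating}}e^{x(s_0,a)/\tau}+\sum_iz_i(y_i+y_i')^\gamma}.$$
Since $V_1\le0$ and $J(0)\ge-mL$, all maximizers satisfy $\|x\|_1\le mL/c$. On the set $\|x\|_1\le mL/c+\tau\log3$, the denominator is $N+O(1)$ uniformly, because $\sum_a(e^{x(s_0,a)/\tau}-1)\le e^{\|x\|_1/\tau}-1$. On this set,
$$V_1(s_0,x)=-L\sum_iz_i\,y_i'\,(y_i+y_i')^{\gamma-1}+O(1/N).$$

Suppose a maximizer pays nothing at $s_i$. Paying $\tau\log3$ for $(s_i,\text{good})$ then increases $J$ by at least
$$L(2^{\gamma-1}-4^{\gamma-1})-c\tau\log3-O(1/N).$$
Because $\gamma<1$, this is positive if we first take $L$ large and then $N$ large. Every optimal design therefore pays at all of $s_1,\dots,s_m$, and no trajectory visits two of these states. ∎
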